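# NETWORK FLOWS WITH LONG MEMORY THAT SOLVE FEASIBLE LINEAR COMPLEMENTARITY PROBLEMS WITH SUFFICIENT MATRICES

Claude

*Autonomous unpublished manuscript*

Liang and Zeng gave a network flow for linear complementarity problems with a positive definite matrix. We add one linear term, which attracts each agent to a weighted average of its own past. On a connected undirected graph, with the data scaled down enough, the new flow converges to the solution set of every feasible problem with a sufficient matrix. For P-matrices, a finite passive filter gives global exponential convergence when a single agent enforces nonnegativity.

The proofs rest on a stability theorem in which monotonicity is replaced by an angle bounded away from $\pi$ between increments of the argument and of the value. For solvable Lipschitz problems of this kind, we also obtain a dimension-free polynomial bound on the number of evaluations. Its exponent is optimal up to a constant factor among deterministic methods in Hilbert space.

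*Keywords:* distributed algorithm, linear complementarity problem, sufficient matrix, long memory, nonmonotone inclusion

*Classification:* 90C33, 68W15, 47J35

## 1. INTRODUCTION

Many distributed algorithms for equations, optimization and games have a common form: each agent measures a residual, integrates it, and projects onto its constraints. Their convergence usually comes from passivity. The integrator uses a phase of $\pi/2$, and the other $\pi/2$ is left to the problem, which must therefore be monotone.

Liang and Zeng [11] designed such a flow for the *linear complementarity problem* (LCP) whose data are sums of private terms. They assumed a positive definite matrix and applied the Kalman–Yakubovich–Popov (KYP) lemma. The natural classes for the LCP are much larger. The problem is uniquely solvable for every right-hand side exactly for P-matrices, and the sufficient matrices contain both these and the positive semidefinite ones [4]. Such matrices can have eigenvalues in the open left half-plane, and then no coupling gain stabilizes the flow of [11].

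Known methods for these classes work differently. Interior point methods solve Newton systems [6, 10], and gradient flows of merit functions use the transposed matrix or Jacobian [1, 12]. One can also give the coordinates successively separated speeds [7, 14]. Extragradient methods for nonmonotone problems assume a weak Minty inequality [5], which excludes small eigenvalues well inside the left half-plane.

In this paper, we keep the flow of [11] and change only its integrator, in the same way for all agents and coordinates. Let $\kappa$ bound the handicap of the matrix, and put $K=1+4\kappa$. On a connected undirected graph, with the data scaled as in (7), we prove the following.

- One fixed memory law drives the flow to the solution set of every feasible sufficient LCP, for every decomposition of the data. A power law of order $\alpha\le c/(4\sqrt K)$, with $c$ an absolute constant, gives the rate $t^{-\alpha}$ (Theorem 3.7).
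- For P-matrices, with one projecting agent, a finite resistor–capacitor filter gives global exponential convergence (Theorem 3.9).
- Orders above a constant times $K^{-1/7}$ can be unstable, even for P-matrices (Theorem 4.2).

The underlying results are nonlinear (Theorems 3.6 and 3.10). Consider a solvable Lipschitz problem whose increments make an angle of at most $\pi-\arcsin(1/\beta)$. Then $(C\beta/\varepsilon)^{O(\beta)}$ evaluations give relative residual $\varepsilon$, in any dimension. In Hilbert space, no deterministic method has an exponent below $\beta$ (Theorem 3.11).

The linear part of the idea is classical. A fractional derivative of order $\alpha$ has phase $\alpha\pi/2$ [13], and the eigenvalues of a P-matrix avoid a wedge around the negative axis [9]. These facts say nothing global once a projection is present. The theory of Volterra inclusions in [8] assumes accretivity. The small angle theorem of [3] does not help either, since a filter whose gain ranges from zero to infinity has singular angle at least $\pi/2$. We compare a trajectory with its own time shifts, as Zames and Falb [19] do for monotone nonlinearities, and use a different resolvent for each shift. To our knowledge, the results above are new even for a single agent.

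Section 2 fixes the setting, Section 3 contains the algorithms and their analysis, Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section collects the tools and states the assumptions.

### 2.1. Notations and preliminaries

Norms are Euclidean or Hilbert norms and the induced operator norms. For a closed convex set $\Theta$, we write $\mathcal N_\Theta$ for the normal cone and $\Pi_\Theta$ for the projection. The letter $C$ denotes absolute constants that may change from line to line, and
$$\omega(t)=(1+t)^{-1/2}.$$
The communication graph has nodes $1,\dots,N$, adjacency matrix $[a_{ij}]$ and Laplacian $L$. Its second smallest Laplacian eigenvalue is $\mu_2$, with $\mu_2=1$ if $N=1$.

**Definition 2.1.** Let $\beta\ge1$. A set-valued map $S$ is *$\beta$-sectorial* if
$$\sigma\|\xi-\xi'\|\le\beta\,\|\sigma(\xi-\xi')+w-w'\| \tag{1}$$
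for all $\sigma>0$, $w\in S(\xi)$ and $w'\in S(\xi')$.

Equivalently, the angle between $\xi-\xi'$ and $w-w'$ is at most $\pi-\arcsin(1/\beta)$. The case $\beta=1$ is monotonicity. The property is unchanged when $S$ is multiplied by a positive number.

**Definition 2.2.** A *kernel* is a convex nonincreasing $C^2$ function $k:[0,\infty)\to(0,1]$ with $k(0)=1$, together with a *profile* $g$. The profile is nonincreasing, $(1+t)^{1/4}g(t)$ is nondecreasing, and
$$-(1+t)k'(t)\le g(t)\le k(t)/4 .$$

If $-(1+t)k'\le\alpha k$ with $\alpha\le1/4$, then $g=\alpha k$ is a profile, and we say that $k$ has *order* $\alpha$. An example is $(1+t)^{-\alpha}$. Every kernel satisfies $k(t)\ge(1+t)^{-1/4}$, and
$$1\le2k(h)\sqrt h,\qquad g(0)\le2g(h)\sqrt h\qquad(h\ge1). \tag{2}$$

Write $m=-k'$. The *memory* of a curve $\xi$ is the weighted average
$$\bar\xi(t)=k(t)\xi(0)+\int_0^t m(s)\,\xi(t-s)\,ds. \tag{3}$$
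Thus $\xi(t)-\bar\xi(t)=\int_0^tk(t-s)\dot\xi(s)\,ds$. For the power kernel, this is a fractional derivative with its singularity smoothed out.

We use two published results.

**Lemma 2.3.** ([2, Chapter III]) Let $A-\frac12I$ be maximal monotone on $\mathbb R^d$, let $f$ be $C^1$, and let $\xi(0)\in\operatorname{dom}A$. Then $\dot\xi\in f-A(\xi)$ has a unique locally Lipschitz solution. Its right derivative exists at every time and is the least-norm element of $f(t)-A(\xi(t))$. Solutions $\xi_1,\xi_2$ with inputs $f_1,f_2$ satisfy
$$\|\xi_1(t)-\xi_2(t)\|\le e^{-t/2}\|\xi_1(0)-\xi_2(0)\|+\int_0^te^{-(t-s)/2}\|f_1(s)-f_2(s)\|\,ds .$$

**Lemma 2.4.** ([16]) Let the graph of $S$ be a finite union of polyhedra, and let $S^{-1}(0)\neq\emptyset$. There are $\varepsilon_S,c_S>0$ such that
$$\operatorname{dist}(\xi,S^{-1}(0))\le c_S\operatorname{dist}(0,S(\xi))$$
whenever $\operatorname{dist}(0,S(\xi))\le\varepsilon_S$.

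### 2.2. Problem formulation

The problem LCP$(q,M)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0 .$$
Its solution set is SOL$(q,M)$. It is *feasible* if the two inequalities can be satisfied. As in [11],
$$M=M_1+\dots+M_N,\qquad q=q_1+\dots+q_N,$$
and agent $i$ has access only to its own residual $M_ix+q_i$. The summands are arbitrary. Let $\ell>0$ be an upper bound on all $\|M_i\|$.

**Assumption 1.** LCP$(q,M)$ is feasible, and there is $\kappa\ge0$ such that
$$z^TMz+4\kappa\sum_{j=1}^n\max\{z_j(Mz)_j,0\}\ge0\qquad\text{for all }z\in\mathbb R^n. \tag{4}$$

**Assumption 2.** The graph is undirected and connected.

The least $\kappa$ in (4) is the *handicap* of $M$. Such a $\kappa$ exists exactly when $M$ is sufficient [10, 17], and feasibility then implies solvability [4]. The case $\kappa=0$ is the positive semidefinite one. The class also contains every P-matrix, that is, every $M$ with $\max_jz_j(Mz)_j>0$ for all $z\ne0$. We keep the notation $K=1+4\kappa$.

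## 3. MAIN RESULTS

We first define the flow, then prove its convergence, and finally give two other realizations.

### 3.1. Distributed algorithm

Choose a nonempty set of *projecting* agents, for example all of them. Put $\Theta_i=\mathbb R^n_+$ for these agents and $\Theta_i=\mathbb R^n$ for the others. Agent $i$ runs
$$\begin{cases}\dot x_i\in\bar x_i-x_i-\eta(M_ix_i+q_i)-\gamma\sum_ja_{ij}(x_i-x_j)-\sum_ja_{ij}(\lambda_i-\lambda_j)-\mathcal N_{\Theta_i}(x_i),\\[2pt] \dot\lambda_i=\bar\lambda_i-\lambda_i+\sum_ja_{ij}(x_i-x_j),\end{cases}\tag{5}$$
from any $x_i(0)\in\Theta_i$ and $\lambda_i(0)\in\mathbb R^n$. If all agents project and the terms $\bar x_i-x_i$ and $\bar\lambda_i-\lambda_i$ are removed, this is the flow of [11] for the data $(\eta q,\eta M)$. The new terms need no communication.

Stack the variables into $\xi=(x,\lambda)$. Let $\mathbf M=\operatorname{diag}\{M_i\}$, $\mathbf q=\operatorname{col}\{q_i\}$, $\mathbf L=L\otimes I_n$ and $\Theta=\prod_i\Theta_i\times\mathbb R^{nN}$. Then (5) reads
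$$\dot\xi\in\bar\xi-\xi-S(\xi), \tag{6}$$
where $S$ is the *network map*
$$S(x,\lambda)=\begin{bmatrix}\eta(\mathbf Mx+\mathbf q)+\gamma\mathbf Lx+\mathbf L\lambda\\-\mathbf Lx\end{bmatrix}+\mathcal N_\Theta(x,\lambda).$$
We take any $\gamma\ge0$ and require
$$0<\eta\le\frac{\min\{1,\mu_2\}}{6\ell\sqrt K}. \tag{7}$$

The map $S+\eta\ell I$ is a monotone affine map plus a normal cone, so it is maximal monotone. The map $S$ itself need not be monotone, but it has the following property.

**Lemma 3.1.** Under Assumptions 1–2 and (7), the network map is $4\sqrt K$-sectorial.

*Proof.* In this proof, $\xi=(x,\lambda)$ and $w$ denote the differences between two points of the graph of $S$. Put $r=\sigma\xi+w$. A superscript $(j)$ collects the $j$th coordinates of all agents. Set
$$p_j=\|\xi^{(j)}\|,\qquad\rho_j=\|r^{(j)}\|/\sigma .$$
Write $x=\mathbf 1\otimes z+y$, where $z$ is the mean of the $x_i$. The second block of $r$ is $\sigma\lambda-\mathbf Ly$, so
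$$\|y^{(j)}\|\le\sigma(p_j+\rho_j)/\mu_2 .$$

In $\langle\xi^{(j)},w^{(j)}\rangle$, the two skew terms cancel, while the $\gamma$ term and the normal cones contribute nonnegative amounts. Hence
$$\sigma(p_j\rho_j-p_j^2)\ge\eta\langle x^{(j)},(\mathbf Mx)^{(j)}\rangle=\eta z_j(Mz)_j+\eta\langle y^{(j)},(\mathbf Mx)^{(j)}\rangle+\eta\langle z_j\mathbf 1,(\mathbf My)^{(j)}\rangle .$$
Define
$$b_j=\rho_j+\frac\eta{\mu_2}\|(\mathbf Mx)^{(j)}\|+\frac\eta\sigma\|(\mathbf My)^{(j)}\|.$$
Since $\|z_j\mathbf 1\|\le p_j$, we obtain
$$\frac\eta\sigma z_j(Mz)_j\le-p_j^2+p_jb_j+\tfrac14b_j^2\le b_j^2-\tfrac12p_j^2 .$$
Inequality (4) now gives $\|p\|\le\sqrt{2K}\,\|b\|$. With $\epsilon=\eta\ell/\mu_2\le1/(6\sqrt K)$, we also have
$$\|b\|\le(1+\epsilon)\|\rho\|+2\epsilon\|p\|.$$
Together these yield $\|p\|\le4\sqrt K\|\rho\|$, which is (1). □

### 3.2. Convergence analysis

We begin with the trajectories and the zeros.

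**Theorem 3.2.** Let $S+\frac12I$ be maximal monotone on $\mathbb R^d$. For every kernel and every $\xi(0)\in\operatorname{dom}S$, inclusion (6) has a unique locally Lipschitz solution on $[0,\infty)$.

*Proof.* The memory $\bar v$ of a continuous curve $v$ is $C^1$. Send $v$ to the solution of $\dot\xi\in\bar v-(S+I)(\xi)$ with the given initial value. By Lemma 2.3, the images of $v_1$ and $v_2$ differ at time $t$ by at most $\int_0^t\sup_{[0,s]}\|v_1-v_2\|\,ds$. Thus, on each bounded interval, a power of this map is a contraction. □

The next statement adapts [11, Theorem 3.3].

**Theorem 3.3.** Under Assumption 2, the network map has a zero $(x,\lambda)$ with a given $x$ if and only if $x=\mathbf 1\otimes z$ with $z\in\mathrm{SOL}(q,M)$.

*Proof.* At a zero, $\mathbf Lx=0$, so $x=\mathbf 1\otimes z$. Summing the first block over the agents gives $0\in\eta(Mz+q)+\mathcal N_{\mathbb R^n_+}(z)$, which is the LCP.

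Conversely, let $z$ be a solution. Give the normal vector $-\eta(Mz+q)$ to one projecting agent and zero to the others. The terms of the first block other than $\mathbf L\lambda$ then sum to zero over the agents. They therefore lie in the range of $\mathbf L$, and a suitable $\lambda$ cancels them. □

The convergence proof controls a weighted Hölder constant of the trajectory. The next two lemmas hold in any Hilbert space. Let $\xi$ be locally Lipschitz, and extend it by $\xi(t)=\xi_0:=\xi(0)$ for $t<0$. Fix $T>0$, and let $H$ be the least number such that
$$\|\xi(t)-\xi(t-s)\|\le H\omega(t)\sqrt s\qquad(0\le t\le T,\ s>0). \tag{8}$$
This number is finite. Splitting the past at an age $h\ge0$ gives the identity
$$\xi(t)-\bar\xi(t)=k(h)\xi(t)+B_h(t)-A_h(t), \tag{9}$$
where
$$B_h(t)=\int_0^hm(s)\big(\xi(t)-\xi(t-s)\big)ds,\qquad A_h(t)=k(\infty)\xi_0+\int_h^\infty m(s)\xi(t-s)\,ds .$$
Note that $A_0=\bar\xi$ and $A_t(t)=k(t)\xi_0$.

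**Lemma 3.4.** For $0\le t\le T$ and $h>0$,
$$\|B_h(t)\|\le4g(h)H\omega(t)\sqrt h,\qquad\|\dot A_h(t)\|\le4g(h)H\omega(t)/\sqrt h,$$
$$\|\dot{\bar\xi}(t)\|\le2g(0)H\omega(t),\qquad\|\xi(t)-\bar\xi(t)\|\le2Hk(t).$$

*Proof.* For $s\le h$, we have $m(s)\le g(h)(h/s)^{1/4}/s$. Together with (8), this gives the first bound.

Since $m$ decreases to zero,
$$\dot A_h(t)=\int_h^\infty|m'(s)|\big(\xi(t-h)-\xi(t-s)\big)ds,$$
and integration by parts gives
$$\int_h^\infty|m'(s)|\sqrt s\,ds=m(h)\sqrt h+\int_h^\infty\frac{m(s)}{2\sqrt s}\,ds .$$
For $s\ge h>0$, we have $\|\xi(t-h)-\xi(t-s)\|\le2H\omega(t)\sqrt s$ and $m(s)\le g(h)/s$. This proves the second bound. For $h=0$, use (8) directly and $m(s)\le g(0)/(1+s)$. The last integral is then at most $\pi g(0)/2$, which proves the third bound.

Finally, (9) with $h=t$ gives $\|\xi(t)-\bar\xi(t)\|\le k(t)H+4g(t)H\le2Hk(t)$. □

We call a kernel *compatible* with $S$ if $g(0)\le c$ and
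$$g(h)\|\xi-\xi'\|\le c\,\|k(h)(\xi-\xi')+w-w'\| \tag{10}$$
for all $h\ge0$, $w\in S(\xi)$ and $w'\in S(\xi')$. Here $c\in(0,1/8]$ is an absolute constant, fixed in the next proof. A kernel of order $\alpha\le c/\beta$ is compatible with every $\beta$-sectorial map.

**Lemma 3.5.** Let $S$ be $\beta$-sectorial, and let the kernel be compatible with it. Let $w^*\in S(\xi^*)$ satisfy $\|\xi_0-\xi^*\|\le R$ and $\|w^*\|\le Rk(\infty)$. Put $V=V_0+8g(0)H$ with $V_0\ge0$, and suppose that

1. $\|\dot\xi(t)\|\le V\omega(t)$ for almost all $t\in[0,T]$;
2. for each integer $t\in[1,T]$, there is $e(t)$ with $\|e(t)\|\le V\omega(t)$ and $w(t):=\bar\xi(t)-\xi(t)+e(t)\in S(\xi(t))$.

Then $H\le C\beta(R+V_0)$.

*Proof.* The constants $C$ in this proof do not depend on $c$. Put $Q=\beta(R+V_0)+cH$, so that $V\le8Q$. By (9), at integer times,
$$k(h)\xi(t)+w(t)=A_h(t)-B_h(t)+e(t). \tag{11}$$

Let $h,t$ be integers with $1\le h\le t/2$ and $t\le T$. Let $\Delta$ denote the difference between the times $t$ and $t-h$. On $[t-h,t]$, we have $\omega\le\sqrt2\,\omega(t)$. Hence (11), Lemma 3.4 and (2) give
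$$\|k(h)\Delta\xi+\Delta w\|\le C\big(V+g(h)H\sqrt h\big)\omega(t)\le C\big(k(h)V_0+g(h)H\big)\omega(t)\sqrt h .$$
By (1) and (10), the left side is at least $\max\{k(h)/\beta,\ g(h)/c\}\,\|\Delta\xi\|$. Therefore
$$\|\xi(t)-\xi(t-h)\|\le CQ\,\omega(t)\sqrt h. \tag{12}$$

Next take $h=t$ in (11) and compare with $(\xi^*,w^*)$. Since $A_t(t)=k(t)\xi_0$, the same estimates give
$$\|k(t)(\xi(t)-\xi^*)+w(t)-w^*\|\le2Rk(t)+C\big(k(t)V_0+g(t)H\big).$$
Using (1) and (10) again, we obtain
$$\|\xi(t)-\xi^*\|\le CQ. \tag{13}$$
This also holds for $t\le0$, and by condition 1 it extends to all real $t\le T$.

We now check that $\|\xi(t)-\xi(t-s)\|\le CQ\omega(t)\sqrt s$ for all real $t\in[0,T]$ and $s>0$.

- If $s\le4$, this follows from condition 1.
- If $4<s\le t/4$, round $t$ and $t-s$ down to integers, at a cost of $CQ\omega(t)$, and apply (12).
- If $s>\max\{4,t/4\}$, then $\omega(t)\sqrt s\ge1/3$, and (13) applies.

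Thus $H\le C_1\big(\beta(R+V_0)+cH\big)$ with an absolute constant $C_1$. Fix $c=\min\{1/8,1/(2C_1)\}$ and absorb the last term into the left side. □

We can now prove the general stability theorem.

**Theorem 3.6.** Let $S$ be a $\beta$-sectorial map on $\mathbb R^d$ with a zero $\xi^*$, and let $S+\frac12I$ be maximal monotone. Let the kernel be compatible with $S$, for instance of order $\alpha\le c/\beta$. Then every trajectory of (6) satisfies
$$\|\xi(t)-\xi_0\|\le C\beta E,\qquad\operatorname{dist}(0,S(\xi(t)))\le C\beta E\,k(t)\qquad(t\ge0),$$
where $E=\|\xi_0-\xi^*\|+\operatorname{dist}(0,S(\xi_0))$.

*Proof.* For later use, we add to the right side of (6) a $C^1$ input $u$ with $\|u\|,\|\dot u\|\le U\omega$. We also allow any pair $(\xi^*,w^*)$ as in Lemma 3.5.

Fix $T$. Apply Lemma 2.3 to $\xi$ and a time shift of $\xi$, and let the shift tend to zero. With Lemma 3.4, this gives, on $[0,T]$,
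$$\|\dot\xi(t)\|\le e^{-t/2}\big(\operatorname{dist}(0,S(\xi_0))+U\big)+\big(2g(0)H+U\big)\int_0^te^{-(t-s)/2}\omega(s)\,ds .$$
We have $e^{-t/2}\le\omega(t)$. The integral is at most $4\omega(t)$, because $\omega(s)\le\omega(t)\big(1+\frac{t-s}2\big)$. Hence Lemma 3.5 applies with $e=u-\dot\xi$ and $V_0=\operatorname{dist}(0,S(\xi_0))+6U$. We obtain
$$H+\sup_{0\le t\le T}\frac{\|\dot\xi(t)\|}{\omega(t)}\le C\beta\big(R+\operatorname{dist}(0,S(\xi_0))+U\big), \tag{14}$$
uniformly in $T$.

Now let $u=0$ and $w^*=0$. The first claim follows from $\|\xi(t)-\xi_0\|\le H$. The second follows from $\bar\xi-\xi-\dot\xi\in S(\xi)$, Lemma 3.4 and $\omega\le k$. □

Applied to the network map, this gives our main result on the LCP.

**Theorem 3.7.** Let Assumptions 1–2 and (7) hold. Use either of the kernels
$$\text{(a)}\quad k(t)=\frac1{1+\frac c2\ln(1+t)},\qquad\qquad\text{(b)}\quad k(t)=(1+t)^{-\alpha},\quad0<\alpha\le\frac c{4\sqrt K}.$$
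Then every trajectory of (5) is bounded, and
$$\min_{z\in\mathrm{SOL}(q,M)}\ \max_i\|x_i(t)-z\|=O(k(t))\qquad(t\to\infty).$$

*Proof.* Kernel (b) is compatible by Lemma 3.1. Kernel (a) has the profile $g=\frac c2k^2$. For it, (10) follows if
$$\|\sigma\Delta\xi+\Delta w\|\ge\tfrac12\sigma^2\|\Delta\xi\|\qquad(0<\sigma\le1),$$
where $(\Delta\xi,\Delta w)$ is any difference of two points of the graph of $S$.

If $\sigma\ge2\eta\ell$, monotonicity of $S+\eta\ell I$ gives this inequality with the factor $\sigma/2$. Otherwise $\sigma\le1/(3\sqrt K)$ by (7), and Lemma 3.1 gives the factor $\sigma/(4\sqrt K)\ge\frac34\sigma^2$.

The LCP is solvable, so $S$ has a zero. The claim follows from Theorem 3.6, Lemma 2.4 and Theorem 3.3. □

**Remark 3.8.** Theorem 3.7 asserts convergence to the solution set. Exponential convergence to a single solution is obtained by restarting the flow, with its memory erased, at the multiples of a period $T$. The period must be long enough for the given data and initial state.

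Indeed, the residual $\operatorname{dist}(0,S(\xi))$ is below $\varepsilon_S$ after the first period. At each later restart, choosing the nearest zero makes $E$ at most $1+c_S$ times the residual. If $C\beta(1+c_S)k(T)\le\frac12$, the residual is halved in every period, and the displacements $C\beta E$ are bounded by a geometric series.

### 3.3. Alternative algorithms

For P-matrices, finitely many memory states suffice and no restart is needed. Put
$$\alpha=\frac c{8\sqrt K},\qquad b=\frac1{1+\alpha/3},\qquad c_j=(1-b)b^{j-1}.$$
With the network map $S$, consider the autonomous flow
$$\dot\xi\in-\sum_{j=1}^Jc_j(\xi-\zeta_j)-S(\xi),\qquad\dot\zeta_j=2^{-j}(\xi-\zeta_j),\quad j=1,\dots,J. \tag{15}$$
It uses the same messages as (5). Each integrator $1/s$ of [11] is replaced by
$$\Big(s+\sum_{j=1}^J\frac{c_js}{s+2^{-j}}\Big)^{-1},$$
which is the positive real impedance of a resistor–capacitor circuit.

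**Theorem 3.9.** Let $M$ be a P-matrix satisfying (4), let Assumption 2 and (7) hold, and let exactly one agent project. There is $J_0$, independent of $q$, with the following property. For $J\ge J_0$, every $q$, and every initial state of (15) with $\xi(0)\in\Theta$, all $x_i(t)$ converge exponentially to the unique solution of LCP$(q,M)$.

*Proof.* The map $S$ ignores the mean of the $\lambda_i$ and takes values in the subspace $\sum_i\lambda_i=0$. We project $\xi$ and all $\zeta_j$ onto this subspace and work there.

We first show that there is $\varsigma>0$, independent of $q$, with
$$\|\Delta w\|\ge\varsigma\|\Delta\xi\| \tag{16}$$
for all differences of points of the graph of $S$. Let agent 1 project, and let $\Delta\nu$ be the difference of its normal vectors. The second block of $S$ gives $\Delta x_i-\Delta x_1=O(\|\Delta w\|)$. Summing the first block over the agents gives
$$\eta M\Delta x_1+\Delta\nu=O(\|\Delta w\|).$$
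The coordinatewise products of $\Delta x_1$ and $\Delta\nu$ are nonnegative. By compactness, $\max_jz_j(Mz)_j\ge c_M\|z\|^2$ for some $c_M>0$. Hence $\Delta x_1=O(\|\Delta w\|)$. The same bound follows in turn for $\Delta\nu$, $\mathbf L\Delta\lambda$ and $\Delta\lambda$, which proves (16).

Choose $J$ so large that $\tau:=b^J\le\min\{\varsigma/2,1/4\}$, and set
$$k(t)=\tau+\sum_{j=1}^Jc_je^{-t/2^j}.$$
Then $k(0)=1$, and a shift of the index shows that $k(t/2)\le k(t)/b$. Convexity gives
$$t|k'(t)|\le2\big(k(t/2)-k(t)\big)\le\tfrac23\alpha k(t).$$
Log-convexity gives $|k'|/k\le|k'(0)|\le\alpha/3$. Thus $k$ is a kernel of order $\alpha$.

Solving the linear equations for the $\zeta_j$ turns (15) into $\dot\xi\in\bar\xi-\xi-\tilde S(\xi)+u$, where
$$\tilde S(\xi)=S(\xi)-\tau(\xi-\xi_0),\qquad u(t)=\sum_jc_je^{-t/2^j}\big(\zeta_j(0)-\xi_0\big).$$
The map $\tilde S+\frac12I$ is maximal monotone. Moreover, $\tilde S$ is $8\sqrt K$-sectorial. For $\sigma\ge2\tau$, this follows from Lemma 3.1 applied with $\sigma-\tau$. For $\sigma<2\tau$, (16) gives
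$$\|(\sigma-\tau)\Delta\xi+\Delta w\|\ge\tau\|\Delta\xi\|\ge\tfrac\sigma2\|\Delta\xi\|.$$
So $k$ is compatible with $\tilde S$.

Let $\xi^*$ be the zero of $S$, and define
$$\Phi=\operatorname{dist}(0,S(\xi))+\sum_j\|\xi-\zeta_j\| .$$
Apply (14) to $\tilde S$ with $w^*=\tau(\xi_0-\xi^*)$ and $R=\|\xi_0-\xi^*\|\le\Phi(0)/\varsigma$. It gives $\|\dot\xi(t)\|\le C'\Phi(0)\omega(t)$, where $C'$ denotes constants independent of the initial state. The equation
$$\tfrac d{dt}(\xi-\zeta_j)=\dot\xi-2^{-j}(\xi-\zeta_j)$$
gives the same bound for $\xi-\zeta_j$. The first inclusion in (15) then gives it for the residual.

Therefore $\Phi(t)\le C'\Phi(0)\omega(t)$ along every trajectory. Since (15) is autonomous, $\Phi$ is halved over every interval of a certain fixed length, and so decays exponentially. By (16), so does $\|\xi-\xi^*\|$. □

The second realization is an explicit iteration. Let $\Theta$ now be any closed convex subset of a Hilbert space, and let $F$ be $\ell$-Lipschitz on $\Theta$. From $\xi_0\in\Theta$, iterate
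$$\xi_{t+1}=\Pi_\Theta\Big(\bar\xi(t)-\frac1{2\ell}F(\xi_t)\Big),\qquad t=0,1,\dots \tag{17}$$
Here $\bar\xi$ is the memory (3) of the piecewise linear interpolation of the iterates. Thus $\bar\xi(t)$ is a convex combination of $\xi_0,\dots,\xi_t$ with prescribed weights.

**Theorem 3.10.** Let $F+\mathcal N_\Theta$ be $\beta$-sectorial, with a zero $\xi^*$ such that $\|\xi_0-\xi^*\|\le R$. With the kernel $k(t)=(1+t)^{-c/\beta}$, iteration (17) satisfies
$$\operatorname{dist}\big(0,F(\xi_t)+\mathcal N_\Theta(\xi_t)\big)\le C\beta\ell R\,(1+t)^{-c/\beta}\qquad(t\ge1).$$

*Proof.* Rescale so that $\ell=\frac12$, and put $S=F+\mathcal N_\Theta$. Fix an integer $T$. Write $d_t=\|\xi_{t+1}-\xi_t\|$ and $A=2g(0)H$.

Since $\xi^*=\Pi_\Theta(\xi^*-F(\xi^*))$, we have $d_0\le\frac52R$. For $1\le t\le T$, Lemma 3.4 gives
$$d_t\le A\omega(t-1)+\tfrac12d_{t-1}.$$
We iterate this inequality, using $\omega(t-1-j)\le\sqrt{3+j}\,\omega(t+1)$ and $\sum_{j\ge0}2^{-j}\sqrt{3+j}\le4$. The result is
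$$d_t\le(4R+4A)\,\omega(t+1).$$

By the definition of the projection, $\bar\xi(t)-\xi_t+e(t)\in S(\xi_t)$, where
$$e(t)=\bar\xi(t-1)-\bar\xi(t)+F(\xi_t)-F(\xi_{t-1}).$$
This vector satisfies $\|e(t)\|\le A\omega(t-1)+\frac12d_{t-1}\le(4R+4A)\omega(t)$. Hence Lemma 3.5 applies with $V_0=4R$ and gives $H\le C\beta R$. The last bound of Lemma 3.4 finishes the proof. □

For example, consider the nonlinear complementarity problem $0\le z\perp F(z)\ge0$. Suppose that it is solvable, that $F$ is $\ell$-Lipschitz, and that (4) holds with $(z,Mz)$ replaced by any increment $(\Delta z,\Delta F)$. Let $\Delta w$ be the corresponding increment of $F+\mathcal N_{\mathbb R^n_+}$, and put $\rho=\Delta z+\Delta w/\sigma$. Then
$$\Delta z_j\Delta F_j\le\Delta z_j\Delta w_j\le\tfrac\sigma2\big(\rho_j^2-\Delta z_j^2\big),$$
so (4) gives $\|\Delta z\|\le\sqrt K\|\rho\|$. Theorem 3.10 therefore applies with $\beta=\sqrt K$. It yields residual $\varepsilon\ell R$ after $(C\sqrt K/\varepsilon)^{\sqrt K/c}$ evaluations of $F$, for every $n$ and without differentiability.

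In the class of Theorem 3.10, the exponent has the right order.

**Theorem 3.11.** Let $\beta>1$ and $T\ge1$. Consider a deterministic method that evaluates a map $F$ on $\ell^2$ at $T$ points and returns a point $\hat\xi$. There is an affine, $4$-Lipschitz, $\beta$-sectorial $F$ with a zero of norm one such that
$$\|F(\hat\xi)\|\ge\frac{(T+1)^{-1/\beta}}{4\beta}.$$

*Proof.* Put $\nu=1/\beta$. Given an orthonormal system $(e_i)_{i\in\mathbb Z}$, let $W$ be the shift $We_i=e_{i+1}$. Define $G=-W(I-W^{-1})^\nu$ on the closed span of the system by the binomial series, and put $G=0$ on its orthogonal complement. Then $\|G\|\le2$, and $G$ raises indices by at most one.

For $0<\phi\le\pi$, the symbol $e^{\mathrm i\phi}(1-e^{-\mathrm i\phi})^\nu$ of $-G$ has argument
$$\phi+\nu(\pi-\phi)/2\in[\nu\pi/2,\pi].$$
Negative $\phi$ give the conjugate values. Since $\sin(\nu\pi/2)\ge\nu$, it follows that
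$$\|(\sigma I+G)\xi\|\ge\sigma\|\xi\|/\beta\qquad(\sigma>0). \tag{18}$$

Set
$$\rho=\frac T{T+1},\qquad\tau=\frac{(1-\rho)^\nu}\rho\le2,\qquad\xi^*=\sqrt{1-\rho^2}\sum_{i\ge0}\rho^ie_i,$$
and let $F(\xi)=(G+\tau I)(\xi-\xi^*)$. This map is $4$-Lipschitz, and it is $\beta$-sectorial by (18). The choice of $\tau$ makes the components of $F(0)$ with $i\ge1$ vanish.

We select the system by the resisting oracle argument of [15]. Fix the $e_i$ with $i\le0$, leaving an infinite-dimensional complement. After the $t$th query, choose $e_t$ orthogonal to all queries so far and to the earlier $e_i$. Later vectors will also be orthogonal to this query, so its answer depends only on the $e_i$ with $i\le t$. At the end, choose all $e_i$ with $i>T$ orthogonal to $\hat\xi$ as well.

Then $\|\hat\xi-\xi^*\|\ge\rho^{T+1}\ge1/4$, and (18) with $\sigma=\tau$ gives the claim. □

We close the section with three comments.

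- Kernel (a) of Theorem 3.7 does not depend on the matrix, the dimension or the graph. The only parameter to tune is $\eta$, which needs bounds on $\kappa$, $\ell$ and $\mu_2$.
- The matrix class in Theorem 3.9 cannot be enlarged. Every solution of the LCP gives an equilibrium of (15), and unique solvability for all $q$ forces a P-matrix.
- The rates are slow for large $\kappa$. When the whole matrix is available, interior point methods [6, 10] have much better bounds.

## 4. EXAMPLES

The examples in this section are analytic. They show that memory is needed and that its order must be small. In each LCP, we take $M_i=M/N$, $q_i=-M\mathbf 1/N$ and equal initial states. The solution is $\mathbf 1$, the agents remain equal, and the flow is linear while they stay in the open orthant.

First let
$$M=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix}.$$
Its principal minors are $1$ and $28$, so it is a P-matrix. Two of its eigenvalues have real part $-1/2$. The solution is therefore unstable under the flow of [11] for every $\gamma$, while Theorems 3.7 and 3.9 apply.

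The other examples use the following version of Matignon's criterion [13].

**Lemma 4.1.** Let $k(t)=(1+t)^{-\alpha}$ with $0<\alpha<1$, and define the memory by (3). Suppose that $M$ has an eigenvalue $-z\neq0$ with $|\arg z|<\alpha\pi/2$. Then $\dot y=\bar y-y-\eta My$ has unbounded solutions for all sufficiently small $\eta>0$.

*Proof.* Let $Y(s)=s+s\hat k(s)$, where the hat denotes the Laplace transform. As $\eta\to0$,
$$\eta^{-1}Y(\eta^{1/\alpha}s)=\eta^{1/\alpha-1}s+s\int_0^\infty e^{-st}(\eta^{1/\alpha}+t)^{-\alpha}dt\ \longrightarrow\ \Gamma(1-\alpha)s^\alpha,$$
locally uniformly on $\operatorname{Re}s>0$. The limit takes the value $z$ there. By Hurwitz's theorem, for small $\eta$ there is $s_0$ with $\operatorname{Re}s_0>0$ and $Y(s_0)=\eta z$.

Let $v\ne0$ satisfy $v^TM=-zv^T$. Every bounded solution satisfies
$$(Y(s)-\eta z)\,v^T\hat y(s)=s^{-1}Y(s)\,v^Ty(0)\qquad(\operatorname{Re}s>0).$$
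Taking $s=s_0$ gives $v^Ty(0)=0$. All other solutions are unbounded. □

For $\beta>1$, the planar rotation by $\pi-\arcsin(1/\beta)$ is $\beta$-sectorial. By Lemma 4.1, its small multiples give unstable flows when $1/\beta<\alpha<1$. So the order $c/\beta$ in Theorem 3.6 is sharp up to the constant.

For LCPs, the order must decrease like a power of the handicap. The construction borrows the amplification by iterated formulas of Valiant [18].

**Theorem 4.2.** For every $d\ge2$, there is a P-matrix of size $n=2^d$ that satisfies (4) with $K=n^2$ and has the following property. If $CK^{-1/7}<\alpha<1$, then the solution $\mathbf 1$ is unstable under (5) with $k(t)=(1+t)^{-\alpha}$, for all $\gamma\ge0$ and all sufficiently small $\eta$.

*Proof.* We define blocks with an input $v$ and an output $o$. Each node $i$ of a block has a value $x_i$ and a drive $y_i$.

A block of depth $0$ has one node, with $y=v$ and $o=x$. A block of depth $d+1$ consists of two blocks of depth $d$. The first receives $v$, and the second receives the output of the first. The output of the whole block is $v$ minus the output of the second.

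Suppose that $x_i=\theta_iy_i+e_i$ with all $\theta_i\in[0,1]$. Induction on the depth gives
$$|o-pv|\le\|e\|_1,\qquad|y_i|\le|v|+\|e\|_1. \tag{19}$$
Here the gain $p\in[0,1]$ is $\theta$ at depth $0$, and it is $1-p_1p_2$ for sub-blocks with gains $p_1,p_2$.

Close a block of depth $d$ by the equation $v=-o$. For fixed $x$, the coefficient of $v$ in $o$ is $0$ or $1$. Hence $v$ and $y$ are linear functions of $x$, and we define $Mx=x-y$. By (19), the closed block satisfies $|v|\le\|e\|_1$ and $|y_i|\le2\|e\|_1$.

Given $x$, put $w=Mx$ and $P=\sum_i\max\{x_iw_i,0\}$. We choose $\theta_i$ and $e_i$ as follows.

- If $x_iw_i\le0$, then $x_i=\theta_iy_i$ for some $\theta_i\in[0,1]$, and we take $e_i=0$. In this case $-x_iw_i\le y_i^2/4$.
- If $x_iw_i>0$, we take $(\theta_i,e_i)=(0,x_i)$ or $(1,w_i)$, whichever has the smaller $|e_i|$.

Then $\|e\|_1^2\le nP$, so the negative products $x_iw_i$ have total size at most $n^2P$. This is (4) with $K=n^2$. If $P=0$, then $e=y=x=0$, so $M$ is a P-matrix.

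It remains to find an eigenvalue near the negative axis. Define
$$\vartheta_0=-1,\qquad\vartheta_1=\sqrt2,\qquad\vartheta_2=\mathrm i\sqrt{\sqrt2-1},\qquad\vartheta_{j+1}=\sqrt{1-\vartheta_j}\quad(j\ge2),$$
with the principal root. Then $1-\vartheta_{j+1}^2=\vartheta_j$ for all $j$. Set $v=1$ and $x_i=\vartheta_dy_i$ at every node. The output is $-1$, so the closing equation holds. Thus $-z$ is an eigenvalue of $M$, where $z=1/\vartheta_d-1$.

The map $\vartheta\mapsto\sqrt{1-\vartheta}$ sends the simply connected domain $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$ into itself. It fixes $\varphi=(\sqrt5-1)/2$, where its derivative has modulus $1/(2\varphi)<1/1.23$. By the Schwarz lemma, $\vartheta_d\to\varphi$, and hence $|\vartheta_d-\varphi|\le C\,1.23^{-d}$.

Since $1/\varphi-1>0$ and $4^{1/7}<1.23$, we obtain $|\arg z|\le CK^{-1/7}$. Lemma 4.1 now gives trajectories that start arbitrarily near $\mathbf 1$ and reach distance one from it. □

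## 5. CONCLUSIONS

Attraction to a slowly fading average of the past lets the projected network flow of [11] solve feasible LCPs with sufficient matrices, on connected undirected graphs and after a scaling of the data. For P-matrices and one projecting agent, a finite passive filter gives exponential convergence. The same estimate gives dimension-free polynomial complexity for solvable Lipschitz sectorial problems, with an exponent of optimal order among deterministic methods in Hilbert space.

The best memory order for the LCP itself remains open. Our results place it between constant multiples of $K^{-1/2}$ and $K^{-1/7}$.
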